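# Sharp Bounds on Spurious Prediction in Functional Linear Regression with Nonignorable Missing Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging predictors of a clinical outcome are often judged by the correlation between predicted and observed outcomes. Under nonignorable missingness, this correlation can be positive even if the images carry no information. We determine how large it can be when the regression error is independent of the predictor $X$ and the log odds of response are $G(X)+\phi Y$, with $G$ arbitrary. For every error law, tilt $\phi$ and response rate $p$, the worst case for the maximal correlation between predictor and error among respondents is given by mechanisms with only two levels. This yields an explicit bound, which is exact for continuously distributed predictors. Its square is at most $(1-p)\tanh^2(|\phi|R/4)$ for errors of range $R$, with equality for suitable two-point errors, and at most $(1-p)(1-e^{-\phi^2\sigma^2/4})$ for $N(0,\sigma^2)$ errors. We also bound all canonical correlations jointly, with the best possible exponent. Under moment and norm conditions, the bounds give a confidence region for the functional slope that requires no estimate of $G$. If the tilt and the error law are unknown and $p>1/2$, no estimator has a smaller worst-case limiting radius.

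**Keywords:** Collider bias; complete-case analysis; exponential tilting; functional data; maximal correlation; nonignorable missing data

## 1. Introduction

Brain images taken at baseline are increasingly used to forecast cognitive scores, and many of those scores are never recorded. Li et al. (2018) addressed this situation by combining a functional linear model with the exponential tilting mechanism of Kim and Yu (2011). In their model, ETFLR, the log odds of response are an unspecified function of the predictors plus a multiple of the outcome. They tuned and assessed the fitted model by the correlation between predicted and true scores in held-out data.

Computed among respondents, such a correlation is exposed to the bias described by Berkson (1946). Response depends on both the image and the outcome, so the two can be dependent among respondents although they are independent in the population. Sample splitting does not help, because the test set is selected in the same way as the training set. The dependence is governed by an unknown function on an infinite-dimensional space, which is hard to estimate. This raises a basic question about ETFLR: given only the tilt, the error law and the response rate, how much predictive power can the missing data mechanism create?

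Collider bias has a large literature. Greenland (2003), Jiang and Ding (2017) and Nguyen et al. (2019) studied its size and sign for binary variables, and Smith and VanderWeele (2019) bounded selection bias in risk ratios. Gkatzionis et al. (2023) gave formulas for continuous outcomes under log-additive selection and examined logistic selection numerically. In related settings, Copas and Jackson (2004) bounded publication bias in terms of the unpublished fraction, Honoré and Hu (2020) characterized identified sets in selection models without exclusion restrictions, and Ma et al. (2024) studied normal regression under nonignorable contamination. None of these works maximizes the induced correlation over a nonparametric logistic mechanism.

The closest inequalities come from other fields. Let $\rho$ be the maximal correlation between predictor and error among respondents. For errors of range $R$, the contraction theorem of Birkhoff (1957) and Hopf (1963) implies $\rho^2\le\tanh^2(|\phi|R/4)$. This ignores the response rate and is vacuous for normal errors. For threshold selection from two discrete uniform variables, the spanning tree formula of Ehrenborg and van Willigenburg (2004) implies $\rho^2\le1-p$. This ignores the tilt.

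We solve the extremal problem for every error law. In the worst case, one group always responds and all other subjects share a single response curve. For bounded errors, the sharp bound is the *product* of the two bounds above. For normal errors, it is of order $(1-p)\phi^2\sigma^2/4$ when the tilt is small. The proof rests on the observation that an upper bound on $\rho$ is a linear constraint on the odds of nonresponse given the error. We then bound all canonical correlations together and derive a confidence region for the slope.

Section 2 describes the model and the confidence region. Section 3 states the results, and Section 4 applies them to published summaries of the Alzheimer's Disease Neuroimaging Initiative (ADNI) data. All proofs are in the Supplementary Material that follows.

## 2. Functional Linear Regression among Respondents

### 2.1 Model Setup

Let $X=(Z,W)$ take values in the Hilbert space $L^2[0,1]\times\mathbb R^d$, and let $\delta$ indicate that the scalar outcome $Y$ is observed. The data are $n$ independent copies of $(\delta,\delta Y,X)$, where

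$$Y=\mu(X)+\varepsilon,\qquad \mu(X)=\beta_0+\langle\theta,Z\rangle+\beta_1^TW=\beta_0+\langle\vartheta_0,X\rangle, \tag{2.1}$$

$$\operatorname{logit}\Pr(\delta=1\mid X,Y)=G(X)+\phi Y. \tag{2.2}$$

The function $G$ is measurable and may take the value $+\infty$, meaning certain response. ETFLR is the case of continuous $G$ and normal $\varepsilon$. Write $p=\Pr(\delta=1)$. A subscript 1, as in $E_1$ and $\operatorname{Var}_1$, denotes conditioning on $\delta=1$.

The maximal correlation (Rényi, 1959) between $X$ and $\varepsilon$ among respondents is defined by

$$\rho^2=\sup_{f,g}\operatorname{Corr}_1^2\{f(X),g(\varepsilon)\}
=1-\inf_g\frac{E_1\operatorname{Var}_1\{g(\varepsilon)\mid X\}}{\operatorname{Var}_1\{g(\varepsilon)\}}. \tag{2.3}$$

It suffices to use bounded nonconstant functions, and the roles of $X$ and $\varepsilon$ may be exchanged. If $\vartheta_0=0$, then $\rho$ is the best correlation that any prediction rule achieves among respondents, on any scale of the outcome.

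Put

$$A=e^{-G(X)-\phi\mu(X)},\qquad B=e^{-\phi\varepsilon},\qquad \pi_a=\frac1{1+aB},\qquad P(a)=E\pi_a .$$

The response probability is then $1/(1+AB)$, and $P$ decreases continuously from 1 to 0. We call a mechanism *two-level* if $A=0$ with probability $\lambda\in(0,1)$ and $A=a>0$ otherwise. Its response rate equals $p$ exactly when $P(a)<p$ and $\lambda$ equals

$$\lambda_a=\frac{p-P(a)}{1-P(a)}.$$

For such a mechanism we write $J=1\{A=a\}$.

### 2.2 Estimation Method

Let $S(\vartheta)=\operatorname{Var}_1(Y-\langle\vartheta,X\rangle)$ and $\|\vartheta\|_\Gamma^2=\operatorname{Var}_1\langle\vartheta,X\rangle$. Let $\hat S(\vartheta)$ and $\|\vartheta\|^2_{\hat\Gamma}$ be the corresponding sample variances among respondents, and let $\hat p$ be the observed response rate. For a constant $M$, let $\hat\vartheta$ be the minimum-norm minimizer of $\hat S$ over $\|\vartheta\|\le M$. This is a complete-case ridge estimator. Put $\hat s^2=\hat S(\hat\vartheta)$ and $s^2=\inf_{\|\vartheta\|\le M}S(\vartheta)$.

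In general $\hat\vartheta$ is inconsistent. We account for its bias through the region

$$\mathcal C_n=\{\vartheta:\|\vartheta-\hat\vartheta\|_{\hat\Gamma}^2\le r(\hat p)\hat s^2+\epsilon_n\},\qquad r(p)=\frac{c(1-p)}{1-c(1-p)}, \tag{2.4}$$

where $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$. Corollary 1 below supplies the constant $c$. The choice $c=1$, for which $r(p)=(1-p)/p$, needs no knowledge of the tilt or the error law.

## 3. Theoretical Results

The population results use two assumptions.

**(A.1)** The error $\varepsilon$ in (2.1) is nondegenerate and independent of $X$.

**(A.2)** Model (2.2) holds and $0<p<1$.

**Remark 1.** No smoothness of $G$, eigenvalue condition or small ball condition is imposed. Full independence in (A.1) is used throughout, as it is in Assumption (A.6) of Li et al. (2018). The results do not cover heteroscedastic errors.

**Theorem 1.** *Under (A.1) and (A.2),*

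$$\rho^2\le\rho_*^2(p):=\sup_{a:\,P(a)<p}\left\{1-\frac{p\,P(\lambda_aa)}{P(a)}\right\}. \tag{3.1}$$

*The expression in braces is the value of $\rho^2$ for the two-level mechanism with parameters $(a,\lambda_a)$.*

*Suppose also that $\langle v,X\rangle$ has a continuous distribution for some $v$. Then, with $\phi$ and the law of $(X,Y)$ held fixed, $\rho_*^2(p)$ is the supremum of $\rho^2$ over all finite Lipschitz functions $G$ that give response rate $p$.*

Thus an optimization over functions of an image reduces to one over a scalar. The next result gives closed forms.

**Corollary 1.** *Assume (A.1) and (A.2).*

*(a) For every error law and every tilt, $\rho_*^2(p)\le1-p$.*

*(b) If $\varepsilon$ lies in an interval of length $R$, then*

$$\rho_*^2(p)\le(1-p)\tanh^2(|\phi|R/4).$$

*For every $p$, $\phi$ and $R$, there are a two-point error law and a two-level mechanism for which $\operatorname{Corr}_1^2(J,\varepsilon)$ equals the right side. In particular, (a) cannot be improved.*

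*(c) Suppose $\varepsilon\sim N(0,\sigma^2)$ and $\tau=|\phi|\sigma>0$. With $L=(1-p)\tau^2e^{-\tau^2/2}/4$,*

$$\frac L{1+L}\le\rho_*^2(p)\le(1-p)(1-e^{-\tau^2/4}).$$

*The lower bound already holds for $\operatorname{Corr}_1^2(J,\varepsilon)$ under a two-level mechanism. For fixed $p$, the ratio of $\rho_*^2(p)$ to its upper bound tends to 1 both as $\tau\to0$ and as $\tau\to\infty$.*

**Remark 2.** Part (a) says that a spurious $R^2$ cannot exceed the missing fraction. This does not depend on the logistic link. Section S.3 shows that $\rho^2\le1-p$ under (A.1) whenever the response probability is monotone in $Y$, in the same direction for all $X$.

A mechanism might create many weak correlations in place of one strong one. To measure them together, define Wilks's lambda among respondents by

$$\Lambda=\inf_{\mathbf g}\frac{\det E_1\operatorname{Cov}_1\{\mathbf g(\varepsilon)\mid X\}}{\det\operatorname{Cov}_1\{\mathbf g(\varepsilon)\}},$$

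where $\mathbf g$ ranges over bounded vector-valued functions, of any finite dimension, with nonsingular covariance. In terms of the canonical correlations $\rho=\rho_1\ge\rho_2\ge\cdots$, we have $\Lambda=\prod_k(1-\rho_k^2)$.

**Theorem 2.** *Under (A.1) and (A.2),*

$$\Lambda\ge p^{\eta},\qquad \eta=\sup_{a>0}\frac{\operatorname{Var}(\pi_a)}{P(a)\{1-P(a)\}}\le1 .$$

*For each error law and tilt, no smaller exponent is valid for all laws of $A$.*

**Remark 3.** It follows that $\sum_k\rho_k^2\le\eta\log(1/p)$, whatever the dimension of the image. One minus the ratio defining $\eta$ is the attenuation factor of marginal logistic regression (Neuhaus et al., 1991). For deterministic selection from two discrete uniform variables, the matrix-tree theorem turns the formula of Ehrenborg and van Willigenburg (2004) into $\Lambda=p$ for threshold rules. It turns the theorem of Ho (2026) into $\Lambda\le p$ for all rules whose selection graph is connected. Theorem 2 is a bound in the opposite direction for randomized selection, and it quantifies the effect of a finite tilt.

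For inference we add two assumptions.

**(B.1)** For a known $M\ge2$, each of $\|\vartheta_0\|$, $E\|X\|^4$, $E\varepsilon^4$ and $1/p$ is at most $M$.

**(B.2)** The constant $c\in[0,1]$ in (2.4) satisfies $\rho^2\le c(1-p)$.

By Corollary 1, (B.2) always holds with $c=1$. It also holds with $c=\tanh^2(|\phi|R/4)$ for bounded errors and with $c=1-e^{-\tau^2/4}$ for normal errors. Known upper bounds may replace $|\phi|R$ and $\tau$.

**Theorem 3.** *(a) Uniformly over models satisfying (A.1), (A.2), (B.1) and (B.2),*

$$\|\hat\vartheta-\vartheta_0\|_\Gamma^2\le r(p)s^2+O_p(n^{-1/2})\qquad\text{and}\qquad\Pr(\vartheta_0\in\mathcal C_n)\to1 .$$

*(b) Let $d\ge1$, $1/2<p<1$ and $0<r'<(1-p)/p$. For every $n$ and every estimator $\tilde\vartheta$,*

$$\sup\Pr\big(\|\tilde\vartheta-\vartheta_0\|_\Gamma^2>r's^2\big)\ge\tfrac12 ,$$

*where the supremum is over models with response rate $p$ satisfying (A.1), (A.2) and (B.1), with the tilt and the error law allowed to vary.*

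**Remark 4.** In the extremal model of Corollary 1(b), with $J$ as the only covariate and $c=\tanh^2(|\phi|R/4)$, the squared $\Gamma$-norm of the complete-case bias is exactly $r(p)$ times the residual variance. Part (b) says more when $c=1$ and $p>1/2$: modeling the mechanism cannot improve on the worst case of complete-case analysis. It does not apply when normality is assumed, in which case slopes are identifiable (Miao et al., 2016). We make no optimality claim among all estimators for $p\le1/2$.

## 4. Application to the ADNI Summaries

Li et al. (2018) analyzed 682 subjects, of whom 362 lacked the 18-month learning score, so $\hat p=0.469$. Their nonparametric estimate of the tilt was $-0.2224$. They reported test correlations of 0.147 with the images and 0.127 without them.

We treat $\hat p$ and the estimated tilt as exact and take the errors to be normal. The error standard deviation was not reported, so Table 1 considers three values.

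**Table 1.** Bounds from Corollary 1(c) on the largest Pearson correlation between a prediction rule and $Y$ among respondents when $\vartheta_0=0$, rounded outward.

| $\sigma$ | Lower bound | Upper bound | Bound ignoring the tilt |
|---|---|---|---|
| 1 | 0.079 | 0.081 | 0.729 |
| 2 | 0.152 | 0.161 | 0.729 |
| 3 | 0.212 | 0.237 | 0.729 |

If $\sigma=1$, no choice of $G$ explains a population correlation of 0.147 among respondents. If $\sigma$ is 2 or 3, some $G$ produces a larger one from uninformative predictors. This calculation ignores sampling error and does not show that the reported association is spurious. It provides the benchmark that a correlation among respondents must exceed before its size alone is evidence of a signal.

## Supplementary Material

### S.1 Four Lemmas

Let $\nu$ be the law of $A$, and define

$$k_a(b)=\frac1{1+ab},\qquad F(b)=\int k_a(b)\,\nu(da),\qquad H=1/F .$$

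Then $F(B)=\Pr(\delta=1\mid\varepsilon)$ and $p=EF(B)$, and $H(B)-1$ is the odds of nonresponse given $\varepsilon$. We omit the argument $B$ inside expectations.

Given $X$ and $\delta=1$, the error has density $\pi_A/P(A)$ with respect to its population law. Hence $\rho$ and $\Lambda$ depend on $X$ and $G$ only through $\nu$. Write $E_ag=E(\pi_ag)/P(a)$. Call $\nu$ *simple* if it has finitely many atoms $0=a_0<a_1<\dots<a_m$, $m\ge1$, with positive masses $\nu_0,\dots,\nu_m$ summing to one.

**Lemma 1.** *For bounded $\mathbf g$, the matrices $\operatorname{Cov}_1(\mathbf g)$ and $E_1\operatorname{Cov}_1(\mathbf g\mid X)$ are continuous in $\nu$ under weak convergence. Every $\nu$ with response rate $p<1$ is a weak limit of simple laws with response rates at least $p$.*

*Proof.* Both matrices are continuous functions of the $\nu$-integrals of $P(a)$, $P(a)E_a\mathbf g$, $P(a)E_a\mathbf g\mathbf g^T$ and $P(a)E_a\mathbf g\,E_a\mathbf g^T$. These integrands are bounded and continuous in $a$.

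For the second claim, take $\min(N,\lfloor NA\rfloor/N)$ and replace it by 0, independently, with probability $1/N$. The result is at most $A$, converges to $A$ in probability, and has a simple law for large $N$. ∎

**Lemma 2.** *For a two-level mechanism $(a,\lambda)$ with response rate $p$,*

$$\rho^2=1-\frac{pP(\lambda a)}{P(a)}\le(1-p)\{1-D(a)\},\qquad D(a)=\frac{(E_aB^{1/2})^2}{E_aB}.$$

*Equality holds if $B^{1/2}/(1+\lambda aB)$ is almost surely constant.*

*Proof.* Here $F=\lambda+(1-\lambda)\pi_a$ and $\pi_a/F=\pi_{\lambda a}$. Therefore

$$\operatorname{Var}_1J=\frac{\lambda(1-\lambda)P(a)}{p^2},\qquad
E_1\operatorname{Var}_1(J\mid\varepsilon)=\frac1pE\frac{\lambda(1-\lambda)\pi_a}{F}=\frac{\lambda(1-\lambda)P(\lambda a)}p .$$

Every function of $A$ is affine in $J$, so the ratio of the second quantity to the first is $1-\rho^2$.

Since $1-\pi_a=aB\pi_a$, we have

$$\big[E\{\pi_a(1-\pi_a)\}^{1/2}\big]^2=P(a)\{1-P(a)\}D(a). \tag{S.1}$$

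The Cauchy–Schwarz inequality, together with $EF=p$ and $(1-\lambda)\{1-P(a)\}=1-p$, gives

$$P(\lambda a)-P(a)=(1-\lambda)E\frac{\pi_a(1-\pi_a)}F\ge\frac{(1-p)P(a)D(a)}p .$$

This is the stated inequality. It is an equality when $\{\pi_a(1-\pi_a)\}^{1/2}/F=(aB)^{1/2}/(1+\lambda aB)$ is constant. ∎

The next lemma is classical. It is the finite case of the fact that the reciprocal of a Stieltjes function is a complete Bernstein function (Schilling et al., 2012). The interlacing points are those of the Markov–Krein correspondence (Kerov, 1998).

**Lemma 3.** *For simple $\nu$, the function $Q(z)=\sum_i\nu_i/(z-a_i)$ has exactly $m$ zeros $t_j\in(a_{j-1},a_j)$, and there are constants $h_j>0$ such that*

$$F(b)=\prod_{j=1}^m\frac{1+t_jb}{1+a_jb},\qquad H(b)=1+\sum_{j=1}^m\frac{h_jb}{1+t_jb}.$$

*Proof.* Between consecutive poles, $Q$ decreases from $+\infty$ to $-\infty$. Its numerator is monic of degree $m$, which gives the zeros. The product formula follows from $F(b)=zQ(z)$ at $z=-1/b$.

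The function $1/\{zQ(z)\}=\prod_{j}(z-a_j)/(z-t_j)$ tends to 1 at infinity. Its residue at $t_j$ is $-h_j$, where $h_j=-1/\{t_jQ'(t_j)\}>0$. So it equals $1-\sum_jh_j/(z-t_j)$. Now put $z=-1/b$. ∎

Let $L_0^2$ be the space of square-integrable functions of $\varepsilon$ with population mean zero. For a bounded positive weight $\omega=\omega(\varepsilon)$, define bounded self-adjoint operators on $L_0^2$ by

$$V_\omega g=\omega\Big(g-\frac{E(\omega g)}{E\omega}\Big),\qquad C_\omega g=\omega g-E(\omega g).$$

Then $\langle g,V_\omega g\rangle=\min_xE\{\omega(g-x)^2\}$. Moreover, $V_\omega g$ is the unique mean-zero function $u$ for which $u/\omega-g$ is constant. In particular, $V_\omega^{-1}=C_{1/\omega}$ if $\omega$ is bounded away from zero.

Put $T_a=V_{\pi_a}$, so that $T_0=I$. The rational functions $k_a$, $a\ge0$, are linearly independent. We may therefore define a linear map $\Phi$ on their span by $\Phi(k_a)=T_a$. For simple $\nu$, both $F$ and $H$ lie in this span, because $bk_t(b)=\{k_0-k_t(b)\}/t$.

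**Lemma 4.** *For simple $\nu$ and $0<\kappa\le1$,*

$$1-\rho^2\ge\kappa\quad\Longleftrightarrow\quad C_H-\kappa\Phi(H)\succeq0 .$$

*The operator on the right is linear in $H$.*

*Proof.* For $g\in L_0^2$,

$$pE_1\operatorname{Var}_1(g\mid X)=\sum_i\nu_i\langle g,T_{a_i}g\rangle=\langle g,\Phi(F)g\rangle,\qquad p\operatorname{Var}_1g=\langle g,V_Fg\rangle .$$

By (2.3), $1-\rho^2\ge\kappa$ is equivalent to $\Phi(F)\succeq\kappa V_F$. Both $\Phi(F)$ and $V_F$ are at least $\nu_0I$. Inversion reverses the order of positive definite operators, and $V_F^{-1}=C_H$. It therefore suffices to prove that $\Phi(F)^{-1}=\Phi(H)$.

Take $a\ne t$, and let $u=T_ag$ and $v=T_tg$. Writing $\equiv$ for equality up to an additive constant, we have $(1+aB)u\equiv g$ and $tBv\equiv g-v$. Hence

$$(1+aB)(au-tv)\equiv ag-tv-a(g-v)=(a-t)v .$$

Since $au-tv$ has mean zero, this shows that

$$aT_a-tT_t=(a-t)T_aT_t .$$

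The scalar functions satisfy the same identity, $ak_a-tk_t=(a-t)k_ak_t$. Thus $\Phi(k_ak_t)=\Phi(k_a)\Phi(k_t)$ whenever $a\ne t$, and trivially when $a=t=0$.

By Lemma 3, no $t_j$ equals any $a_i$, so only such products occur in the expansion of $FH$. Consequently $\Phi(F)\Phi(H)=\Phi(FH)=\Phi(k_0)=I$. ∎

### S.2 Proof of Theorem 1

The statement about two-level mechanisms is Lemma 2. Put $\kappa=1-\rho_*^2(p)$. We may assume $\kappa>0$. By Lemma 1 and (2.3), it suffices to prove $1-\rho^2\ge\kappa$ for every simple $\nu$ whose response rate is at least $p$.

*Step 1: decomposition.* For $t,e>0$, the function $1+eb/(1+tb)$ is the function $H$ of the two-level mechanism with $a=t+e$ and $\lambda=t/(t+e)$. As $e$ increases from 0 to $\infty$, the response rate of this mechanism falls continuously from 1 to 0.

For each $t_j$ in Lemma 3, choose $e_j$ so that the rate is exactly $p$, and call the resulting function $H_j$. With $w_j=h_j/e_j>0$ and $w=\sum_jw_j$, Lemma 3 gives

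$$H=(1-w)+\sum_jw_jH_j .$$

*Step 2: the decomposition is convex.* The harmonic mean

$$\{E(1/H)\}^{-1}=\min\{E(Hu^2):Eu=1\}$$

is a minimum of linear functionals of $H$, so it is concave. Hence $\bar H=\sum_j(w_j/w)H_j$ satisfies $E(1/\bar H)\le p$.

If $w>1$, then $H=1+w(\bar H-1)>\bar H$ on $(0,\infty)$. The response rate $E(1/H)$ would then be less than $p$. Therefore $w\le1$.

*Step 3: the upper bound.* By Lemmas 2 and 4, $C_{H_j}-\kappa\Phi(H_j)\succeq0$ for every $j$. By linearity,

$$C_H-\kappa\Phi(H)=(1-w)(1-\kappa)I+\sum_jw_j\{C_{H_j}-\kappa\Phi(H_j)\}\succeq0 .$$

Lemma 4 now gives $1-\rho^2\ge\kappa$, which proves (3.1).

*Step 4: sharpness.* Fix $a$ with $P(a)<p$. Let $U=\langle v,X\rangle$, and choose $u_0$ with $\Pr(U<u_0)=\lambda_a$. Consider the Lipschitz function

$$G_N(X)=-\phi\mu(X)-\log a+N\min\{1,(u_0-U)_+\}+\zeta_N ,$$

where $\zeta_N$ is the unique constant that gives response rate $p$.

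With a fixed $\zeta$ in place of $\zeta_N$, the response rate tends to $\lambda_a+(1-\lambda_a)P(ae^{-\zeta})$. This limit is strictly increasing in $\zeta$ and equals $p$ at $\zeta=0$, so $\zeta_N\to0$. The law of $A$ therefore converges to the two-level law $(a,\lambda_a)$. By Lemma 1 and (2.3), the lower limit of $\rho^2$ is at least the value for that law. Taking the supremum over $a$ completes the proof. ∎

### S.3 Proofs of Corollary 1 and Remark 2

Theorem 1 and Lemma 2 give

$$\rho_*^2(p)\le(1-p)\{1-\inf_aD(a)\}.$$

Part (a) follows because $D\ge0$.

*Part (b).* The case $\phi=0$ is trivial. Otherwise $B^{1/2}\in[l,u]$ with $u/l=e^{|\phi|R/2}$. From $(u-B^{1/2})(B^{1/2}-l)\ge0$ we obtain

$$(l+u)E_aB^{1/2}\ge E_aB+lu\ge2(lu\,E_aB)^{1/2}.$$

Thus $D(a)\ge4lu/(l+u)^2=1-\tanh^2(|\phi|R/4)$.

For equality, take $\lambda=p/(2-p)$ and $a=1/(\lambda lu)$. Let $B^{1/2}$ take the values $l$ and $u$ with probabilities proportional to $u(1+al^2)$ and $l(1+au^2)$. Then $E_aB=lu$ and $E_aB^{1/2}=2lu/(l+u)$, so $D(a)=4lu/(l+u)^2$. Also $1/P(a)=E_a(1+aB)=2/p$, so the response rate is $p$.

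The function $B^{1/2}/(1+\lambda aB)$ equals $lu/(l+u)$ at both points, so equality holds in Lemma 2. For two binary variables, the maximal correlation is the absolute Pearson correlation. Letting $|\phi|R\to\infty$ shows that (a) is sharp.

*Part (c).* Since $\log B\sim N(0,\tau^2)$, completing the square gives

$$\log E(\pi_aB^x)=x^2\tau^2/2+\ell(\log a+x\tau^2),\qquad \ell(t)=\log P(e^t). \tag{S.2}$$

The function $P(e^t)$ is the convolution of the log-concave function $1/(1+e^t)$ with a normal density. Convolutions of log-concave functions are log-concave (Prékopa, 1973), so $\ell$ is concave. Taking $x=0,\frac12,1$ in (S.2) gives $D(a)\ge e^{-\tau^2/4}$, which proves the upper bound. Differentiating (S.2) twice at $x=0$ shows that the variance of $\varepsilon$ under $E_a$ is at most $\sigma^2$.

For the lower bound, use the two-level mechanism with $P(a)=p/2$ and $\lambda=p/(2-p)$. Then $\operatorname{Var}_1J=(1-p)/(2-p)^2$ and $E_1(\varepsilon\mid J=0)=0$. Gaussian integration by parts, Jensen's inequality and (S.1) give

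$$|E_1(\varepsilon\mid J=1)|=\sigma\tau\,\frac{E\{\pi_a(1-\pi_a)\}}{P(a)}\ge\sigma\tau(1-p/2)e^{-\tau^2/4}.$$

The between-group variance of $\varepsilon$ is thus at least $\sigma^2L$, and the within-group variance is at most $\sigma^2$. Hence $\operatorname{Corr}_1^2(J,\varepsilon)\ge L/(1+L)$. The two bounds are asymptotically equivalent as $\tau\to0$.

Finally, $P(e^t)$ is the survival function of the sum of independent standard logistic and $N(0,\tau^2)$ variables. Its derivative is therefore at most $1/(\tau\sqrt{2\pi})$ in absolute value. For the same mechanism, Lemma 2 gives

$$1-\rho^2=2P(\lambda a)\le p+\frac{2|\log\lambda|}{\tau\sqrt{2\pi}}.$$

So $\rho_*^2(p)\to1-p$ as $\tau\to\infty$. ∎

*Proof of Remark 2.* By symmetry, suppose that the response probability is nondecreasing in $Y$. Let $q(e)=\Pr(\delta=1\mid\varepsilon=e)$. For bounded $f(X)$, let $h(e)$ and $v(e)$ be its mean and variance given $\varepsilon=e$ and $\delta=1$.

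If $e<e'$ and $q(e)>0$, the respondents' law of $X$ given $e$ has density at most $q(e')/q(e)\le1/q(e)$ with respect to their law given $e'$. The variance of this density is at most $1/q(e)-1$. By the Cauchy–Schwarz inequality,

$$\{h(e)-h(e')\}^2\le\{1/q(e)-1\}\,v(e').$$

For two independent respondents with errors $\varepsilon$ and $\varepsilon'$, it follows that

$$\operatorname{Var}_1h=E\big[\{h(\varepsilon)-h(\varepsilon')\}^2;\,\varepsilon<\varepsilon'\big]\le E_1(1/q-1)\,E_1v\le\frac{1-p}pE_1v .$$

Since $\operatorname{Var}_1f=\operatorname{Var}_1h+E_1v$, we conclude that $\operatorname{Var}_1h\le(1-p)\operatorname{Var}_1f$. ∎

### S.4 Proof of Theorem 2

By Lemma 1, it suffices to prove the inequality for simple $\nu$. We first show that

$$\Lambda=p\prod_{j=1}^m\frac{P(t_j)}{P(a_j)}. \tag{S.3}$$

Conditional expectation given $A$ has finite rank and has the same nonzero singular values as its adjoint. Hence $\Lambda=\prod_k(1-\rho_k^2)$ is the ratio of the determinants of the quadratic forms $pE_1\operatorname{Var}_1(f\mid\varepsilon)$ and $p\operatorname{Var}_1f$ on the $m$-dimensional space $L_0^2(\nu)$.

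Define $V_\omega$ and $C_\omega$ on this space as before, now with weights depending on $A$, and put $\tilde T_b=V_{1/(1+Ab)}$. The two forms are represented by $E\tilde T_B$ and $V_{P(A)}$.

The function $f_j=1/(t_j-A)$ has mean $Q(t_j)=0$ and satisfies $(1+Ab)f_j=(1+t_jb)f_j-b$. Hence $\tilde T_bf_j=f_j/(1+t_jb)$. These eigenvalues are distinct, so the $f_j$ form a basis, and

$$\det E\tilde T_B=\prod_jP(t_j).$$

The inverse of $V_{P(A)}$ is $C_{1/P(A)}$, which is the compression of multiplication by $1/P(A)$ to the orthogonal complement of the constants. By the cofactor formula, its determinant is $EP(A)/\prod_{i=0}^mP(a_i)$. Since $EP(A)=p$ and $P(a_0)=1$, this proves (S.3).

Next,

$$-xP'(x)=E\{\pi_x(1-\pi_x)\}\ge(1-\eta)P(x)\{1-P(x)\}.$$

Using (S.3), the product formula of Lemma 3, and Jensen's inequality, we get

$$\log\frac\Lambda p=\sum_j\int_{t_j}^{a_j}\frac{-P'(x)}{P(x)}\,dx
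\ge(1-\eta)\sum_j\int_{t_j}^{a_j}E\frac{B}{1+xB}\,dx
=-(1-\eta)E\log F\ge-(1-\eta)\log p .$$

Thus $\Lambda\ge p^\eta$.

For sharpness, take a two-level mechanism with $a$ fixed and let $\lambda\to1$. Then $p=1-(1-\lambda)\{1-P(a)\}$ and $\Lambda=pP(\lambda a)/P(a)$, so

$$\frac{\log\Lambda}{\log p}\to1+\frac{aP'(a)}{P(a)\{1-P(a)\}}=\frac{\operatorname{Var}(\pi_a)}{P(a)\{1-P(a)\}}.$$

Any valid exponent is at least this limit for every $a$. ∎

### S.5 Proof of Theorem 3

*Part (a).* For every $\vartheta$, (2.3) gives

$$S(\vartheta)\ge E_1\operatorname{Var}_1(\varepsilon\mid X)\ge(1-\rho^2)S(\vartheta_0).$$

By (B.2), it follows that $S(\vartheta_0)\le\{1+r(p)\}S(\vartheta)$.

With probability tending to one, there are at least $n/(2M)$ respondents. Given their number, they are independent and identically distributed, with $E_1\|X\|^4$ and $E_1\varepsilon^4$ at most $M^2$. By Chebyshev's inequality, their sample covariance operator for $(X,\varepsilon)$ has error $O_p(n^{-1/2})$ in Hilbert–Schmidt norm, uniformly over the models. Therefore

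$$\Delta_n=\sup_{\|\vartheta\|\le M}|\hat S(\vartheta)-S(\vartheta)|=O_p(n^{-1/2}).$$

The same rate holds for $\hat s^2-s^2$, for $r(\hat p)-r(p)$, and for $\|\vartheta\|_{\hat\Gamma}^2-\|\vartheta\|_\Gamma^2$ uniformly over $\|\vartheta\|\le2M$.

The estimator $\hat\vartheta$ minimizes the quadratic $\hat S$ over a convex set containing $\vartheta_0$. Hence

$$\|\hat\vartheta-\vartheta_0\|_{\hat\Gamma}^2\le\hat S(\vartheta_0)-\hat s^2\le\{1+r(p)\}(\hat s^2+\Delta_n)+\Delta_n-\hat s^2=r(p)\hat s^2+O_p(n^{-1/2}).$$

Both assertions follow.

*Part (b).* Let one coordinate of $W$ be a Bernoulli variable $K$, and let all other predictors be zero. Let $\varepsilon=\pm1$ with equal probabilities. Consider the two models

$$Y=\mp K+\varepsilon,\qquad \operatorname{logit}\Pr(\delta=1\mid X,Y)=N(2-K)\pm NY,$$

with slopes denoted by $\vartheta_\pm$.

In both models, the response rate is $1/2$ given $K=1$ and is some $q_N\to1$ given $K=0$. For large $N$, set $\Pr(K=1)=(q_N-p)/(q_N-1/2)$, so that the overall rate is $p$. Both models satisfy the assumptions. The map $Y\mapsto-Y$ exchanges them, so they share the norm $\|\cdot\|_\Gamma$ and the value $s^2$.

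As $N\to\infty$, the two laws of $(\delta,\delta Y,X)$ converge in total variation to the same limit. In that limit, subjects with $K=0$ always respond and have $Y=\pm1$. Subjects with $K=1$ respond with probability $1/2$ and then have $Y=0$. The proportion of respondents with $K=1$ is $\gamma=(1-p)/p<1$. Therefore

$$s^2\to1-\gamma,\qquad\|\vartheta_+-\vartheta_-\|_\Gamma^2\to4\gamma(1-\gamma).$$

Since $r'<\gamma$, the two events $\{\|\tilde\vartheta-\vartheta_\pm\|_\Gamma^2\le r's^2\}$ are disjoint for large $N$. For fixed $n$, their probabilities under the respective models thus sum to at most $1+o(1)$ as $N\to\infty$. This proves (b). ∎
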